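# Ranking the iterations of exact linesearch limited-memory quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ek and Forsgren have given a class of limited-memory Hessian approximations whose iterates on a quadratic function do not depend on which earlier iterations are kept in memory. The choice does matter when the final matrix preconditions the next system in a sequence, and we ask which iterations should then be kept. We show that the iterations can be ranked using only gradient norms and function decreases. For every $m$, the $m$ highest ranked secant pairs, together with the latest pair, reproduce within a factor 50 the entire spectrum left by ideal deflation of the $m$ smallest harmonic Ritz values. The factor is independent of the problem, of $m$ and of the number of iterations.

The highest ranked pairs can be collected during the run while storing $m+O(\log\kappa)$ pairs, where $\kappa$ is the condition number. The logarithmic term is necessary already for $m=1$. We also treat large eigenvalues, for which one pair per eigenvalue is not enough.

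**Keywords:** limited-memory method, quasi-Newton method, method of conjugate gradients, preconditioning, deflation, tridiagonal matrix.

## 1 Introduction

This work concerns the memory of quasi-Newton methods applied to

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^THx+c^Tx, \tag{QP}$$

where $H$ is symmetric positive definite. Ek and Forsgren [2] describe Hessian approximations $B_0+V+V^\rho$ which, under exact linesearch, give the iterates of the method of preconditioned conjugate gradients (PCG). The term $V^\rho$ may be built from an almost arbitrary set of earlier iterations. They suggest using iterations thought to be important, and in their experiments they keep the first ones and the last three.

Their motivation is a sequence of related linear systems, and this suggests a definition of importance. In exact arithmetic, the retained iterations have no effect on the current system, but they determine how well the final matrix preconditions the next one. We ask whether the iterations can be ranked by importance in this sense, and how much the best $m$ of them are worth compared with $m$ eigenvectors.

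For small eigenvalues, one well-chosen iteration turns out to be worth one eigenvector, up to an absolute constant. Let $\theta_1\le\dots\le\theta_k$ be the harmonic Ritz values at iteration $k$. Ideal deflation of $m$ vectors leaves $\theta_{m+1},\dots,\theta_k$. We construct one ranking such that, for every $m$, keeping its first $m$ iterations leaves eigenvalues $\eta_i$ with

$$\theta_{m+i}/50\le\eta_i\le\theta_{m+i},\qquad i=1,\dots,k-m. \tag{1}$$

Limited-memory BFGS matrices [14] were used as preconditioners by Morales and Nocedal [12], who compared the latest pairs with evenly spaced pairs experimentally. Kolda, O'Leary and Nazareth [9] studied which updates may be skipped without losing finite termination. The closest analysis is that of Gratton, Sartenaer and Tshimanga [6]. They show that such preconditioners move some eigenvalues to one, while the others interlace the original eigenvalues. Interlacing alone does not guarantee any gain, and we know of no earlier selection of pairs with a guarantee such as (1).

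Deflation and recycling methods [15, 16] form approximate eigenvectors as linear combinations of the generated vectors. Neuenhofen [13] recovers a Krylov space from a few stored vectors through additional matrix-vector products. In contrast, we only keep or discard pairs.

The bound (1) is also a rank-revealing property of positive definite tridiagonal matrices. For general positive definite matrices, such bounds have factors that grow with the dimension; see Gu and Miranian [7] and Section 6.

Several of our tools are borrowed. The description of a tridiagonal matrix as a string with beads is classical [4]. So is the optimality of interpolation at the zeros of an eigenfunction; see Melkman and Micchelli [11]. Nesting solutions by rounding them at geometrically spaced scales is an idea from incremental clustering [1, 10].

Section 2 gives the background. The ranking is constructed in Section 3, and Section 4 concerns the memory needed to follow it during the run. Large eigenvalues are treated in Section 5. Section 6 contains examples and Section 7 concludes. Exact arithmetic is assumed throughout.

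### 1.1 Notation

For a symmetric matrix $F$, $\lambda_i(F)$ is its $i$th smallest eigenvalue and $F[\mathcal J]$ is its principal submatrix with index set $\mathcal J$. We use the Courant–Fischer theorem and two of its consequences [8, Chapter 4].

- If $F'$ is obtained by deleting $j$ rows of $F$ and the same columns, then $\lambda_i(F)\le\lambda_i(F')\le\lambda_{i+j}(F)$ (interlacing).
- If $E$ is symmetric with at most $j$ positive eigenvalues, then $\lambda_i(F+E)\le\lambda_{i+j}(F)$ (Weyl's inequality).

## 2 Background

We first specify the Hessian approximations and then describe the spectrum that they produce.

### 2.1 Background on the Hessian approximations

Let $x_0,\dots,x_r$ be the iterates of PCG on (QP) with preconditioner $B_0\succ0$, where $x_r$ is the first iterate that solves the problem. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $B_0^{-1}H$. Write $g_i=Hx_i+c$, and call

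$$s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i=Hs_i$$

the *pair* of iteration $i$. For $i,j<r$ with $i\neq j$, it is well known that

$$s_i^THs_j=0,\qquad g_i^TB_0^{-1}g_j=0,\qquad \operatorname{span}\{s_0,\dots,s_i\}=\operatorname{span}\{B_0^{-1}g_0,\dots,B_0^{-1}g_i\}. \tag{2}$$

Our selections depend only on the positive scalars

$$\gamma_i=g_i^TB_0^{-1}g_i,\qquad \mu_i=s_i^Ty_i=2\big(f(x_i)-f(x_{i+1})\big).$$

Fix $k$ with $1\le k<r$, suppose that pairs $0,\dots,k$ have been generated, and let $\mathcal I=\{0,\dots,k-1\}$. We keep the latest pair and the pairs in a set $\mathcal A\subseteq\mathcal I$. Let $S$ have the columns $s_i$, $i\in\mathcal A\cup\{k\}$. For a fixed $\sigma>0$, define

$$B(\mathcal A)=B_0+V+V^\rho,\qquad V=-B_0S(S^TB_0S)^{-1}S^TB_0,\qquad V^\rho=\sum_{i\in\mathcal A\cup\{k\}}\frac{\sigma}{\mu_i}y_iy_i^T. \tag{3}$$

The matrices $B_0+V$ and $V^\rho$ are positive semidefinite with no common null vector. Moreover, $VB_0^{-1}g_{k+1}=0$ and $Vs_k=-B_0s_k$. Hence $B(\mathcal A)$ belongs to the class of [2, Section 4.1] and gives the next PCG direction for every $\mathcal A$. For $\sigma=1$, it is the limited-memory BFGS matrix of the retained pairs.

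### 2.2 Background on the preconditioned spectrum

Let $T$ be the $k\times k$ matrix with entries $y_i^TB_0^{-1}y_j/\sqrt{\mu_i\mu_j}$, $i,j\in\mathcal I$. By (2), it is positive definite and tridiagonal, with

$$T_{ii}=\frac{\gamma_i+\gamma_{i+1}}{\mu_i},\qquad T_{i,i+1}=-\frac{\gamma_{i+1}}{\sqrt{\mu_i\mu_{i+1}}}.$$

Choose $U$ so that the square matrix $X=\big(s_0/\sqrt{\mu_0}\ \ \cdots\ \ s_k/\sqrt{\mu_k}\ \ U\big)$ satisfies $X^THX=I$, and set

$$A=X^THB_0^{-1}HX,\qquad A_U=U^THB_0^{-1}HU.$$

The following lemma specializes the spectral description in [6]. The special role of the latest direction is known from augmented conjugate gradients [3].

**Lemma 2.1.** *The eigenvalues of $B(\mathcal A)^{-1}H$ are $1/\sigma$, taken $|\mathcal A|+1$ times, the eigenvalues of $T[\mathcal I\setminus\mathcal A]$, and the eigenvalues of $A_U$.*

*Proof.* Since $X^{-1}=X^TH$, the matrix $B^{-1}H$ is similar to $(X^TBX)^{-1}$ for every nonsingular $B$, and $X^TB_0X=A^{-1}$. We have $A[\mathcal I]=T$. For $i<k$, (2) gives $B_0^{-1}y_i\in\operatorname{span}\{s_0,\dots,s_k\}$, so $y_i^TB_0^{-1}HU=0$. Deleting index $k$ from $A$ therefore leaves $T\oplus A_U$.

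The matrix $X^T(B_0+V)X$ vanishes in the rows and columns of $\mathcal A\cup\{k\}$. Its remaining block is a Schur complement of $A^{-1}$, and thus equals $(T[\mathcal I\setminus\mathcal A]\oplus A_U)^{-1}$. Finally, $X^Ty_i/\sqrt{\mu_i}$ is the unit vector of index $i$. Hence $V^\rho$ contributes $\sigma$ to the diagonal entries indexed by $\mathcal A\cup\{k\}$ and nothing else. ∎

The eigenvalues of $A_U$ belong to the unexplored part of the space and remain even if all pairs are kept. The selection affects only

$$\eta_i(\mathcal A)=\lambda_i\big(T[\mathcal I\setminus\mathcal A]\big),\qquad i=1,\dots,k-|\mathcal A|.$$

The numbers $\theta_i=\lambda_i(T)$ are the harmonic Ritz values. By interlacing, $\theta_i$ is at least the $i$th smallest eigenvalue of $B_0^{-1}H$, and

$$\eta_i(\mathcal A)\le\theta_{m+i}\quad\text{if }|\mathcal A|=m. \tag{4}$$

Replacing the $m$ retained steps by conjugate linear combinations of $s_0,\dots,s_{k-1}$ replaces the submatrix by another compression of $T$ of the same order. Then (4) still holds, with equality for the first $m$ harmonic Ritz vectors. This is what we mean by ideal deflation.

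If the next Hessian lies between $c_1H$ and $c_2H$, then each preconditioned eigenvalue changes by a factor in $[c_1,c_2]$. We therefore state all results for $H$ itself.

## 3 A ranking of the iterations

In this section we regard $T$ as a string with one bead per iteration. Keeping a pair corresponds to pinning its bead.

Let $z_{-1}=0$ and $z_i=\sum_{j=0}^i1/\gamma_j$. The string is $[0,z_k]$, and bead $i\in\mathcal I$ has position $z_i$ and mass $\mu_i$. For a continuous piecewise linear function $u$ on the string, let

$$\mathcal E(u)=\int_0^{z_k}u'(z)^2\,dz,\qquad \|u\|^2=\sum_{i\in\mathcal I}\mu_iu(z_i)^2 .$$

If $u$ vanishes at both ends and $v_i=\sqrt{\mu_i}\,u(z_i)$, then $\|u\|^2=v^Tv$ and

$$\mathcal E(u)\ge\sum_{i=0}^k\gamma_i\big(u(z_i)-u(z_{i-1})\big)^2=v^TTv, \tag{5}$$

with equality if $u$ is linear on each segment $[z_{i-1},z_i]$.

A finite subset of the string that contains both ends is called *$t$-stiff* if $\mathcal E(u)\ge t\|u\|^2$ for every $u$ that vanishes on it. By (5), the ends and the beads of $\mathcal A\ne\mathcal I$ form a $t$-stiff set if and only if $\eta_1(\mathcal A)\ge t$.

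For $t>0$, let $\phi_t$ be the continuous function that is linear on each segment, starts with $\phi_t(0)=0$ and slope one, and changes its slope by $-t\mu_i\phi_t(z_i)$ at bead $i$. Its value and slope never vanish together, so its zeros in $(0,z_k)$ form a finite set $Z(t)$. When $k$ increases, $\phi_t$ is merely extended to the right.

The first two parts of the next lemma are classical oscillation theory.

**Lemma 3.1.** *Let $t>0$.*

*(a) The set $Z(t)\cup\{0,z_k\}$ is $t$-stiff.*

*(b) The matrix $T$ has at least $|Z(t)|$ eigenvalues that are at most $t$.*

*(c) If $t\ge2\max_iT_{ii}$, then $\phi_t$ has a zero in $\big(z_i,\frac12(z_i+z_{i+1})\big]$ for every $i\in\mathcal I$.*

*Proof.* Let $a<b$ be consecutive points of $Z(t)\cup\{0,z_k\}$, let $u(a)=u(b)=0$, and set $\psi=\phi_t'/\phi_t$ on $(a,b)$. Between beads $\psi'=-\psi^2$, so $(u'-u\psi)^2=u'^2-(u^2\psi)'$. At bead $i$, $\psi$ jumps by $-t\mu_i$. Since $u^2\psi$ tends to zero at $a$ and $b$, integration gives

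$$\int_a^bu'^2\,dz-t\sum_{a<z_i<b}\mu_iu(z_i)^2=\int_a^b(u'-u\psi)^2\,dz\ge0 .$$

Summation over the intervals proves (a).

If $b\in Z(t)$, then equality holds for the restriction of $\phi_t$ to $[a,b]$. These restrictions, extended by zero, span a space of dimension $|Z(t)|$ on which $\mathcal E(u)=t\|u\|^2$. The map $u\mapsto v$ is therefore injective on this space, and (5) gives $v^TTv\le t\,v^Tv$ on its image. This proves (b).

For (c), the values $\varphi_i=\phi_t(z_i)$ satisfy

$$\gamma_{i+1}(\varphi_{i+1}-\varphi_i)=\gamma_i(\varphi_i-\varphi_{i-1})-t\mu_i\varphi_i .$$

If $\varphi_i\ne0$ and $|\varphi_{i-1}|\le|\varphi_i|$, then $t\mu_i\ge2(\gamma_i+\gamma_{i+1})$ gives $\varphi_{i+1}/\varphi_i\le-1$. The claim follows by induction from $\varphi_{-1}=0$ and $\varphi_0>0$. ∎

The zeros need not be beads, and the sets $Z(t)$ are not nested. Both difficulties are resolved by rounding.

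**Lemma 3.2.** *Let $R$ be $t$-stiff and let $Z$ be $2t$-stiff. Obtain $R'\subseteq R$ by moving each point of $Z$ to a nearest point of $R$. Then $R'$ is $t/5$-stiff. If $R$ contains all beads, then $R'$ is $t$-stiff.*

*Proof.* Let $u$ vanish on $R'$. Call the intervals between consecutive points of $R$ gaps, and let $\bar u$ agree with $u$ on $R$ and be linear on each gap. Then

$$\mathcal E(u)=\mathcal E(\bar u)+\mathcal E(u-\bar u).$$

Define a continuous function $w$ as follows. If exactly one endpoint of a gap is in $R'$, let $w$ vanish on the half of the gap next to that endpoint, be linear on the other half, and agree with $u$ at the other endpoint. On all other gaps, let $w=\bar u$.

Every point of $Z$ lies in a closed half gap next to a point of $R'$, so $w$ vanishes on $Z$. Both $u-\bar u$ and $\bar u-w$ vanish on $R$. On a modified gap, $w'$ equals $0$ on one half and $2\bar u'$ on the other. Hence

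$$\mathcal E(w)\le2\mathcal E(\bar u),\qquad \mathcal E(\bar u-w)\le\mathcal E(\bar u).$$

The stiffness of $R$ and $Z$ and the Cauchy–Schwarz inequality now give

$$\sqrt t\,\|u\|\le\sqrt t\,\big(\|u-\bar u\|+\|\bar u-w\|+\|w\|\big)\le\sqrt{\mathcal E(u-\bar u)}+2\sqrt{\mathcal E(\bar u)}\le\sqrt{5\,\mathcal E(u)} .$$

If $R$ contains all beads, then $\|u\|=\|w\|$, and $t\|u\|^2\le\mathcal E(w)/2\le\mathcal E(u)$. ∎

We apply the lemma at the scales $t_l=5^{-l}$, $l\in\mathbb Z$. The loss in each rounding then equals the change of scale, so the losses do not accumulate.

> **Algorithm 1.** Ranking of iterations $0,\dots,k-1$.
>
> 1. Let $l_0$ be the largest integer with $t_{l_0}\ge2\max_iT_{ii}$. Let $R_{l_0}$ consist of all beads and both ends.
> 2. For $l>l_0$, obtain $R_l$ by moving each point of $Z(t_l)\cup\{0,z_k\}$ to the nearest point of $R_{l-1}$, with ties broken to the left.
> 3. Define the *level* of iteration $i$ as the largest $l$ with $z_i\in R_l$.
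> 4. Sort the iterations by decreasing level, and by increasing index within a level. Let $\mathcal A_m$ consist of the first $m$.

By Lemma 3.1(b), there is a first $l_1$ such that $R_{l_1}$ contains no bead, and the computation may stop there. Lemma A.1 gives $\theta_k\le t_{l_0}<10\theta_k$. Since $R_{l_1-1}$ contains a bead, $t_{l_1-1}\ge\theta_1$. Together with $\theta_k/\theta_1\le\kappa$, this gives

$$l_1-l_0<\log_5(50\kappa). \tag{6}$$

Each level takes $O(k)$ scalar operations.

**Theorem 3.3.** *For $1\le k<r$, the sets $\mathcal A_0\subset\mathcal A_1\subset\dots\subset\mathcal A_k$ of Algorithm 1 satisfy*

$$\frac{\theta_{m+i}}{50}\le\eta_i(\mathcal A_m)\le\theta_{m+i},\qquad m=0,\dots,k-1,\quad i=1,\dots,k-m .$$

*Proof.* The upper bound is (4). For the lower bound, we first show that $R_l$ is $t_l/10$-stiff for every $l\ge l_0$. The set $R_{l_0}$ is $t$-stiff for every $t$. If the claim holds for $l-1$, then $R_{l-1}$ is $t_l/2$-stiff. Lemma 3.1(a) and Lemma 3.2 with $t=t_l/2$ give the claim for $l$.

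Given $m$, let $l$ be the smallest integer with $t_l<\theta_{m+1}$. Then $l>l_0$ and $t_l\ge\theta_{m+1}/5$. By Lemma 3.1(b), $R_l$ contains at most $m$ beads. They precede all other beads in the ranking, and thus belong to $\mathcal A_m$. Hence

$$\eta_1(\mathcal A_m)\ge t_l/10\ge\theta_{m+1}/50 .$$

Finally, $\mathcal A_{m+i-1}$ consists of $\mathcal A_m$ and $i-1$ further indices. Interlacing gives

$$\eta_i(\mathcal A_m)\ge\eta_1(\mathcal A_{m+i-1})\ge\theta_{m+i}/50 .\qquad ∎$$

The class of [2] allows the memory size to vary. Since the sets are nested, the memory can be reduced by dropping the lowest ranked pairs, and the guarantee holds for each resulting size.

If only one value of $m$ and only the smallest eigenvalue are of interest, the best constant is 2.

**Proposition 3.4.** *For each $m<k$, there is a set $\mathcal A$ with $|\mathcal A|\le m$ and $\eta_1(\mathcal A)\ge\theta_{m+1}/2$. The constant 2 cannot be reduced.*

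*Proof.* For $t<\theta_{m+1}$, move each point of $Z(t)$ to the nearest bead or end. By Lemmas 3.1 and 3.2, this selects at most $m$ beads and gives $\eta_1\ge t/2$. There are finitely many index sets, so the claim follows by letting $t$ increase to $\theta_{m+1}$.

By Lemma A.2, we may take $k=2$, $\mu_0=\mu_1=\gamma_1=1$ and $\gamma_0=\gamma_2=\epsilon>0$. Then

$$T=\begin{pmatrix}1+\epsilon&-1\\-1&1+\epsilon\end{pmatrix},\qquad\theta_1=\epsilon,\quad\theta_2=2+\epsilon . \tag{7}$$

Either choice of one index leaves $\eta_1=1+\epsilon$, and $\theta_2/\eta_1\to2$ as $\epsilon\to0$. ∎

## 4 Limited-memory selection

The ranking depends on $k$, whereas a limited-memory method must discard pairs before the final $k$ is known. A *selection rule* decides after each iteration which pairs to discard, based on the quantities generated so far. A discarded pair is lost, but the scalars $\gamma_i$ and $\mu_i$ may be kept. In this section we show that a logarithmic number of extra pairs is sufficient, and in general necessary.

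**Theorem 4.1.** *For each $m$, there is a selection rule that stores fewer than $m+1+\log_5(50\kappa)$ pairs between iterations, and whose stored pairs after every iteration $k$, $\max\{m,1\}\le k<r$, include pair $k$ and the pairs of $\mathcal A_m$. The rule needs no knowledge of $\kappa$ or of the final iteration.*

*Proof.* Fix $k$, and let $R_l$, $l_0$ and $l_1$ refer to iteration $k$. Set $\zeta_{l_0}=z_k$. For $l_0<l\le l_1$, let $\zeta_l$ be the largest point of $R_{l-1}$ that is smaller than $\zeta_{l-1}$, with $\zeta_l=0$ if $\zeta_{l-1}=0$.

Let $\tilde R_l$ be the sets of Algorithm 1 at any later iteration. We claim that

$$\tilde R_l\cap[0,\zeta_l)=R_l\cap[0,\zeta_l),\qquad l_0\le l\le l_1. \tag{8}$$

At the later iteration, the algorithm starts at a level no larger than $l_0$. By Lemma 3.1(c), each of the beads $0,\dots,k-1$ survives every rounding with $l\le l_0$. This proves (8) for $l=l_0$.

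Suppose that (8) holds for $l-1$, and let $z<\zeta_l$ be a bead. The sets $R_{l-1}$ and $\tilde R_{l-1}$ agree on $[0,\zeta_l]$, and both contain $0$ and $\zeta_l$. If $z$ belongs to neither set, then it belongs to neither $R_l$ nor $\tilde R_l$. Otherwise, it has the same neighbors $z^-<z<z^+$ in both sets. In either run, it survives the next rounding exactly when $\phi_{t_l}$ has a zero in $\big(\frac12(z^-+z),\frac12(z+z^+)\big]$. This proves (8).

Now let $z$ be a bead of level $l$ that is not among $\zeta_{l_0+1},\dots,\zeta_{l_1}$. We have $z<\zeta_{l_0}$. If $z<\zeta_j$ and $j\le l$, then $z\in R_j$ gives $z\le\zeta_{j+1}$, and the inequality is strict by assumption. Hence $z<\zeta_{l+1}\le\zeta_l$. By (8), the bead has level $l$ at all later iterations.

Call a bead *settled* from the first iteration at which it is not among the points $\zeta_l$. The rule keeps the latest pair, the pairs of all unsettled beads, and the pairs of the $m$ highest ranked settled beads. The mutual order of settled beads never changes. A discarded pair is therefore preceded by at least $m$ others in every later ranking. At most $l_1-l_0$ beads are unsettled, so the storage bound follows from (6). ∎

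For example, at most 16 extra pairs are stored if $\kappa\le10^{10}$. The next theorem shows that the logarithm cannot be removed by using another ranking or accepting a larger constant.

**Theorem 4.2.** *Let $C\ge1$. Suppose that a selection rule, on every problem and after every iteration $k$ with $2\le k<r$, holds a pair $j<k$ such that*

$$\eta_i(\{j\})\ge\theta_{i+1}/C,\qquad i=1,\dots,k-1. \tag{9}$$

*Then, for every integer $h\ge1$, the rule stores at least $h$ pairs on some problem with $\kappa\le D^h$, where $D$ depends only on $C$.*

*Proof.* We construct $h$ strings with a common beginning, each of which forces the choice of a different bead from that beginning. Take an integer $q>12C$, and set

$$\alpha=q+1,\qquad P=q^2\alpha+1,\qquad Q=2\alpha^3 .$$

From left to right, string $\nu\in\{1,\dots,h\}$ consists of three parts.

- First come beads $\beta_h,\dots,\beta_0$. Bead $\beta_i$ has mass $\alpha^i$, and the segment to its left has length $Q^{P(i+1)}$.
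- Then come groups $i=\nu,\dots,h-1$. Group $i$ has $P-1$ beads of mass $\alpha^i/q$. The segments to their left have lengths $Q^{Pi+1},\dots,Q^{Pi+P-1}$, in this order.
- A last segment of length $Q^{P(h+1)}$ leads to the right end.

Let $k$ be the number of beads, so that $2\le k\le Ph$. We show that (9) fails for every $j\ne\beta_\nu$.

The interior segments have lengths that are distinct powers of $Q$, increasing away from $\beta_0$ on both sides. The two end segments are longer still. Go through the interior segments by increasing length, starting with $K=\{\beta_0\}$. Each segment attaches one bead $\beta$ to the set $K$ of consecutive beads collected so far. The order of attachment is $\beta_1,\dots,\beta_\nu$, group $\nu$, $\beta_{\nu+1}$, group $\nu+1$, and so on. With $\mu(\cdot)$ denoting mass, the following hold.

(i) When $\beta_\nu$ is attached, $\mu(K)=(\alpha^\nu-1)/q\le\mu(\beta_\nu)/q$.

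(ii) At each later step, $\mu(\beta)\le\mu(K)/q$. Indeed, if $\beta$ is in group $i$, then $K$ contains $\beta_i$. If $\beta=\beta_{i+1}$, then $K$ contains group $i$, whose mass is $q\alpha^{i+1}$.

(iii) At every step, $\mu(\beta)\ge\mu(K)/Q$. This is clear up to the attachment of $\beta_\nu$. In both cases of (ii), we have $\mu(\beta)\ge\alpha^{i-1}$ and $\mu(K)\le\sum_{l=0}^i(1+q\alpha)\alpha^l\le2\alpha^{i+2}$.

If $j\in\{\beta_0,\dots,\beta_{\nu-1}\}$, consider the step at which $\beta_\nu$ is attached. For any other $j\ne\beta_\nu$, consider the step at which $j$ is attached. Let $d$ be the length of the attaching segment. Of the two sets $K$ and $\{\beta\}$, call the one containing $j$ light and the other heavy, and let $W$ be the mass of the heavy set. By (i) and (ii), the light set has mass at most $W/q$. The diameter of $K$ is at most $d/(Q-1)\le d/q$.

The test functions below vanish at the ends and are linear on each segment. First, let $u$ vanish at all beads outside $K\cup\{\beta\}$ and at one fixed bead of the heavy set. These functions form a space of dimension $|K|$. By the Cauchy–Schwarz inequality, $u^2\le(d/q)\mathcal E(u)$ on the heavy set and $u^2\le2d\,\mathcal E(u)$ on the light set. Hence $\|u\|^2\le(3Wd/q)\mathcal E(u)$, which gives

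$$\theta_{k-|K|+1}\ge\frac q{3Wd}. \tag{10}$$

Second, let $u$ vanish on the light set and be constant on the heavy set. These functions vanish at $j$ and form a space of dimension $k-|K|$. The segments inside $K$ do not contribute to $\mathcal E(u)$. On the others we use $(a-b)^2\le2a^2+2b^2$.

The two segments next to the heavy set have length at least $d$, so the squared value on that set gets a coefficient of at most $4/d$. A bead $\beta'$ attached later has both adjacent segments of length at least $Qd$. By (iii), its squared value gets a coefficient of at most $4/(Qd)\le4\mu(\beta')/(Wd)$. Thus $\mathcal E(u)\le4\|u\|^2/(Wd)$. With (10), we obtain

$$\eta_{k-|K|}(\{j\})\le\frac4{Wd}\le\frac{12}q\,\theta_{k-|K|+1}<\frac{\theta_{k-|K|+1}}C ,$$

so (9) fails.

Realize all $h$ strings by Lemma A.2 in dimension $n=Ph+1$, with unspecified $\gamma_i$ and $\mu_i$ equal to one. The beads $\beta_h,\dots,\beta_1$ correspond to iterations $0,\dots,h-1$, and these iterations generate identical vectors on all $h$ problems. Each of their pairs is needed on one of the problems, so the rule must hold all of them after iteration $h-1$. Finally, Lemma A.2 gives $\kappa\le4n^2\alpha^hQ^{P(h+1)}\le D^h$ for a constant $D$ that depends only on $q$. ∎

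## 5 Large eigenvalues

In (7), no single pair brings the largest eigenvalue down to a bounded multiple of $\theta_1$ as $\epsilon\to0$. The two ends of the spectrum therefore behave differently. We first show that three pairs per large eigenvalue suffice, and then consider the use of gradient differences alone.

### 5.1 Comparison with low-rank preconditioners

Let $\mathcal B_0=\emptyset$. Given $\mathcal B_{b-1}\neq\mathcal I$, let $j_b$ maximize $T_{jj}$ over $\mathcal I\setminus\mathcal B_{b-1}$, and obtain $\mathcal B_b$ by adding $j_b$ and its neighbors in $\mathcal I$. If $\mathcal B_{b-1}=\mathcal I$, let $\mathcal B_b=\mathcal I$. Then $|\mathcal B_b|\le3b$.

**Lemma 5.1.** *Let $t>0$. If $T[\mathcal I\setminus\mathcal B_b]$ has $i\ge1$ eigenvalues above $t$, then $T$ has at least $b+i$ eigenvalues above $t/2$.*

*Proof.* By Lemma A.1, the submatrix has a diagonal entry above $t/2$. Hence $T_{jj}>t/2$ for $j=j_1,\dots,j_b$. These indices are adjacent neither to each other nor to $\mathcal I\setminus\mathcal B_b$. The direct sum of their diagonal entries and $T[\mathcal I\setminus\mathcal B_b]$ is therefore, up to ordering, a principal submatrix of $T$. The claim follows by interlacing. ∎

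We compare with any $M\succ0$ that agrees with $B_0$ on the unexplored part of the space, in the sense that

$$w^TM^{-1}w=w^TB_0^{-1}w\quad\text{whenever }w^Ts_i=0,\ i=0,\dots,k. \tag{11}$$

This includes all corrections of $B_0^{-1}$ with range in $\operatorname{span}\{s_0,\dots,s_k\}$, and all preconditioners of [6] built from a subspace of this span. For $k=n-1$, (11) is no restriction.

**Theorem 5.2.** *Let $0\le a,b\le k$ and $B=B(\mathcal A_a\cup\mathcal B_b)$. Let $M\succ0$ satisfy (11), and let $M^{-1}-B_0^{-1}$ have at most $a$ positive and at most $b$ negative eigenvalues.*

*(a) For $0<t\le1/\sigma$, $B^{-1}H$ has no more eigenvalues below $t$ than $M^{-1}H$ has below $50t$.*

*(b) For $t\ge1/\sigma$, $B^{-1}H$ has no more eigenvalues above $t$ than $M^{-1}H$ has above $t/2$.*

*Proof.* The matrix $M^{-1}H$ is similar to $A+X^TH(M^{-1}-B_0^{-1})HX$. Deleting index $k$ leaves $(T\oplus A_U)+E$, where $E$ has at most $a$ positive and at most $b$ negative eigenvalues. By (11), the diagonal block of $E$ corresponding to $U$ is zero.

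Let $n_T$ and $n_U$ count the eigenvalues of $T$ and $A_U$ below $50t$. By interlacing and Weyl's inequality, $M^{-1}H$ has at least

$$\max\{n_U,\ n_T+n_U-a\}=n_U+\max\{0,n_T-a\}$$

eigenvalues below $50t$. By Theorem 3.3, $T[\mathcal I\setminus\mathcal A_a]$ has at most $\max\{0,n_T-a\}$ eigenvalues below $t$. Deleting the indices of $\mathcal B_b$ does not increase this number. Lemma 2.1 now gives (a).

For (b), let $n_T$ and $n_U$ count the eigenvalues above $t/2$. The same argument applies, with $b$ in place of $a$ and Lemma 5.1 in place of Theorem 3.3. ∎

Thus at most $a+3b+1$ unmodified pairs compete with every such correction, at all thresholds simultaneously.

### 5.2 Gradient differences only

The method `Vsr1` of [2] has only the latest step in $V$. Its matrices have the form

$$B=B_0-\frac{B_0s_ks_k^TB_0}{s_k^TB_0s_k}+\sum_{i\in\mathcal D\cup\{k\}}\rho_iy_iy_i^T,\qquad\mathcal D\subseteq\mathcal I,\quad\rho_i>0. \tag{12}$$

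With suitable indices and weights, it needs fewer gradient differences per large eigenvalue. The proof uses the maximal-volume argument of Goreinov and Tyrtyshnikov [5].

**Proposition 5.3.** *Let $m<k$, and let $\bar\theta$ be the harmonic mean of $\theta_{k-m},\dots,\theta_k$. In (12), let $\mathcal D$ maximize $\det T[\mathcal D]$ among sets of size $m$, and let $\rho_i=1/(\theta_1\mu_i)$. Apart from the eigenvalues of $A_U$, all eigenvalues of $B^{-1}H$ then lie in $[\theta_1/2,\,5\bar\theta]$. Moreover,*

$$\bar\theta\le\frac{m+1}{m+1-b}\,\theta_{k-b},\qquad b=0,\dots,m .$$

*Proof.* Let $G=T^{-1}$, $\sigma=1/\theta_1$ and $\mathcal J=\mathcal I\setminus\mathcal D$, and let $\Pi$ be the coordinate projection onto $\mathcal D$. As in Lemma 2.1,

$$X^TBX=(G+\sigma\Pi)\oplus\sigma\oplus A_U^{-1}.$$

Since $G\preceq\sigma I$ and $\bar\theta\ge\theta_1$, it suffices to show that $G+\sigma\Pi\succeq I/(5\bar\theta)$.

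The matrix $\Sigma=G[\mathcal J]^{-1}$ is the Schur complement of $T[\mathcal D]$ in $T$. For $j\in\mathcal J$, let $F=T[\mathcal D\cup\{j\}]$. Then $1/\Sigma_{jj}=\det T[\mathcal D]/\det F$, which by the choice of $\mathcal D$ is the largest diagonal entry of $F^{-1}$. By interlacing,

$$1/\Sigma_{jj}\ge\operatorname{trace}(F^{-1})/(m+1)\ge1/\bar\theta .$$

Lemma A.1 gives $G[\mathcal J]\succeq I/(2\bar\theta)$. For any $v$, with $w=\Pi v$, it follows that

$$\|v-w\|_2^2\le2\bar\theta\,(v-w)^TG(v-w)\le4\bar\theta\,\big(v^TGv+\sigma\|w\|_2^2\big).$$

Adding $\|w\|_2^2\le\bar\theta\sigma\|w\|_2^2$ gives the required bound. The final inequality holds because $m+1-b$ of the averaged eigenvalues are at most $\theta_{k-b}$. ∎

Hence $(1+\epsilon)b$ gradient differences remove $b$ large eigenvalues, with a loss of $O(1+1/\epsilon)$.

## 6 Examples

The first three examples are realized as problems (QP) by Lemma A.2.

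**Consecutive and evenly spaced pairs.** Let all $\gamma_i$ and $\mu_i$ equal one, so that $\theta_i=4\sin^2\big(i\pi/(2k+2)\big)$. If $\mathcal A$ consists of some first and some last indices, $m$ in total, then

$$\eta_1(\mathcal A)=4\sin^2\frac{\pi}{2(k-m+1)} .$$

As $k\to\infty$, the ratio $\theta_{m+1}/\eta_1(\mathcal A)$ tends to $(m+1)^2$. If $m+1$ divides $k+1$, then evenly spaced indices give $\eta_1=\theta_{m+1}$. The uniform sampling of [12] is thus optimal for the smallest eigenvalue of this string.

**Prescribed patterns.** Let $\mathcal A\ne\mathcal I$ be fixed in advance, and take $j\notin\mathcal A$. In the previous example, let $\mu_j\to\infty$. Then $\eta_1(\mathcal A)\le T_{jj}\to0$, whereas $\eta_1(\{j\})$ stays constant. One well-chosen pair can therefore be arbitrarily better than all the other pairs in $\mathcal I$ together.

**The loss in Proposition 5.3.** Take the uniform string with $k=m+1$, and let $j$ be the index outside $\mathcal D$. For any weights in (12),

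$$\frac{s_j^THs_j}{s_j^TBs_j}=\frac1{(T^{-1})_{jj}}=\frac{k+1}{(j+1)(k-j)}\ge\frac4{k+1}\ge\frac{4(m+2)}{\pi^2}\,\theta_1 .$$

A loss of order $m$ is therefore unavoidable when $b=m$.

**General matrices.** Let $e\in\mathbb R^k$ be the vector of ones, and let $0<\epsilon<1$. The matrix $I-(1-\epsilon)ee^T/k$ has eigenvalues $\epsilon,1,\dots,1$. Deleting any $m<k$ indices leaves an eigenvalue of at most $\epsilon+m/k$. Without the tridiagonal structure, Theorem 3.3 thus fails for every absolute constant.

## 7 Conclusion

The iterations of an exact linesearch quasi-Newton method on (QP) admit a ranking whose first $m$ pairs act like $m$ harmonic Ritz vectors, for every $m$ and throughout the remaining spectrum, up to an absolute constant. The ranking depends only on gradient norms and function decreases. Following it during the run costs $O(\log\kappa)$ extra pairs, and this order cannot be improved in general.

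The best constant in Theorem 3.3 lies between 2 and 50. Theorem 4.2 concerns a matrix built from exactly one selected pair and the latest pair. It leaves open whether a rule that stores and uses $O(m)$ pairs can attain the lower bound in (1) with some absolute constant. We have not analyzed the loss of conjugacy in finite precision.

## Appendix

**Lemma A.1.** *If $F$ is positive definite and tridiagonal, then $F\preceq2(\max_iF_{ii})I$. Its principal submatrices and their Schur complements in $F$ are positive definite and tridiagonal.*

*Proof.* With $J=\operatorname{diag}(1,-1,1,\dots)$, we have $2\operatorname{diag}(F)-F=JFJ\succ0$. Deleting an index creates no new nonzero entry, and eliminating an index couples only its two neighbors. Both operations preserve positive definiteness. ∎

The last lemma shows that every string comes from a problem (QP). Here $e_i$ is the $i$th coordinate vector.

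**Lemma A.2.** *Let $\gamma_i,\mu_i>0$, $i=0,\dots,n-1$. Set $g_i=\sqrt{\gamma_i}\,e_{i+1}$, $g_n=0$, $y_i=g_{i+1}-g_i$ and*

$$H=\sum_{i=0}^{n-1}\frac{y_iy_i^T}{\mu_i},\qquad c=g_0,\qquad x_0=0,\qquad B_0=I .$$

*Then PCG generates the gradients $g_i$ and the steps $s_i=-\mu_i\sum_{j\le i}g_j/\gamma_j$, and $s_i^Ty_i=\mu_i$. In addition,*

$$\kappa\le4n^2\,\frac{\max_i\gamma_i}{\min_i\gamma_i}\,\frac{\max_i\mu_i}{\min_i\mu_i}.$$

*Proof.* We have $H=\Gamma^{1/2}\Delta\operatorname{diag}(\mu_i)^{-1}\Delta^T\Gamma^{1/2}$, where $\Gamma=\operatorname{diag}(\gamma_i)$ and $\Delta$ is lower bidiagonal with diagonal entries $-1$ and subdiagonal entries $1$. Hence $H\succ0$. The bound on $\kappa$ follows from $\|\Delta\|_2\le2$ and $\|\Delta^{-1}\|_2\le n$.

The product $g_l^Ts_i$ equals $-\mu_i$ for $l\le i$ and zero for $l>i$. Thus $y_i^Ts_i=\mu_i$ and $y_l^Ts_i=0$ for $l\ne i$, which gives $Hs_i=y_i$.

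Suppose that PCG has generated $g_0,\dots,g_i$. Its next direction is $-\gamma_i\sum_{j\le i}g_j/\gamma_j$, see [2, Section 2.2], which is parallel to $s_i$. The step $s_i$ leads to the gradient $g_{i+1}$, which is orthogonal to $s_i$. It is therefore the exact linesearch step, and the result follows by induction. ∎
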